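\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\trace}{tr}
\DeclareMathOperator{\argmin}{argmin}
\allowdisplaybreaks

\title{Sharp noise conditions and rates for stochastic inertial dynamics with a Tikhonov regularization term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much noise a Tikhonov regularized inertial gradient system tolerates when it is used to find the minimum norm minimizer of a smooth convex function on a separable Hilbert space. For the parameter $t^{-r}$, $0<r<2$, convergence was known under an exponentially weighted integrability condition on the diffusion $\sigma$. We replace it by conditions that are necessary and sufficient, in expectation and almost surely. Almost sure necessity uses a structural assumption on $\sigma$ that always holds in finite dimensions. The convergence criteria cover every damping constant $\delta>0$, and also $r=2$ if $\delta>3$. For $r<2$ we improve the rates for the squared distance to the regularization path and for the velocity to $\cO(t^{r-2})$ and $\cO(t^{-1})$, and show that both are optimal. For noise of size $t^{-p}$, convergence is guaranteed exactly when $p>\frac{3r}{4}$. For isotropic noise at this threshold, every minimizer is a cluster point of the trajectory. We also prove an exact almost sure law for the energy, with a constant that does not depend on the objective function.
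\end{abstract}

\section{Introduction}

Let $\cH$ be a real separable Hilbert space and let $f:\cH\to\R$ be convex with Lipschitz continuous gradient. We are interested in the problem
\begin{align*}
\inf_{x\in\cH}f(x),
\end{align*}
whose solution set $S$ is supposed to be nonempty, and in its solution $x^*$ of least norm. A continuous time model for an inertial method that approaches $x^*$ using noisy gradients is
\begin{align}\label{eq:S}\tag{S-TRIGS}
\begin{cases}
dX(t)=Y(t)dt\\
dY(t)=\big(-\delta\sqrt{\eps(t)}Y(t)-\nabla f(X(t))-\eps(t)X(t)\big)dt+\sigma(t)dW(t)\\
X(t_0)=X_0,\ Y(t_0)=Y_0.
\end{cases}
\end{align}
Here $\delta,t_0>0$, the Tikhonov parameter $\eps(t)$ decreases to $0$, and $W$ is a cylindrical Brownian motion on $\cH$ over a filtered probability space $(\Omega,\cF,\{\cF_t\}_{t\ge t_0},\Prob)$ satisfying the usual conditions. The diffusion $\sigma(t)$ is a deterministic Hilbert--Schmidt operator. We write $x_\eps$ for the minimizer of $f+\frac\eps2\|\cdot\|^2$.

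This system was introduced by Schindler \cite{schindler}. For $\eps(t)=t^{-r}$ with $0<r<2$, her main result \cite[Theorem 3.1]{schindler} gives $X(t)\to x^*$ a.s.\ and the rates
\begin{align}\label{eq:old-rates}
f(X(t))-\inf_\cH f=\cO(t^{-r}),\qquad \|X(t)-x_{\eps(t)}\|^2=\cO\big(t^{-\frac{2-r}{2}}\big),\qquad \|Y(t)\|=\cO\big(t^{-\min(r,\frac{r+2}{4})}\big),
\end{align}
a.s.\ and in expectation. The hypothesis is that, for an auxiliary parameter $\lambda\in(\frac\delta2,\delta)$,
\begin{align}\label{eq:old-condition}
\int^{+\infty}t^r\exp\Big(\frac{4(\delta-\lambda)}{2-r}t^{1-\frac r2}\Big)\|\sigma(t)\|_{HS}^2dt<+\infty .
\end{align}
This excludes every diffusion that decays like a power of $t$.

Our goal is to find the exact conditions on the noise and the optimal rates. In Section~\ref{sec:general} we bound the energy of the system from above and from below for general $\eps$. In Section~\ref{sec:power} we take $\eps(t)=t^{-r}$ and obtain the following.
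\begin{itemize}
\item Cut the time axis into intervals $[T_n,T_{n+1}]$ on which $\int\sqrt{\eps}\,dt=1$. Let $s_n$ and $q_n$ be the integrals of $\|\sigma\|_{HS}^2/\eps$ and $\|\sigma\|^2/\eps$ over them, where $\|\sigma\|$ is the operator norm. Then $X(t)\to x^*$ in mean square for every $f$ if and only if $s_n\to0$. Almost sure convergence holds if in addition $\sum_n e^{-\beta/q_n}<+\infty$ for all $\beta>0$. These two conditions are also necessary if $\dim\cH<+\infty$ or if $\sigma(t)$ is a scalar multiple of a fixed operator. The same criteria govern the rate $o(t^{-r})$ for the function values (Theorem~\ref{thm:main}).
\item We characterize polynomial rates in the same way. In particular, $\int^{+\infty}t^2\|\sigma(t)\|_{HS}^2dt<+\infty$, which follows from \eqref{eq:old-condition}, suffices for
\begin{align}\label{eq:new-rates}
f(X(t))-\inf_\cH f=o(t^{-r}),\qquad \|X(t)-x_{\eps(t)}\|^2=\cO(t^{-(2-r)}),\qquad \|Y(t)\|^2=\cO(t^{-2}),
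\end{align}
a.s.\ and in expectation. Each of these improves on \eqref{eq:old-rates}, and none of the three exponents can be improved further (Proposition~\ref{prop:optimal}).
\item If $\|\sigma(t)\|_{HS}=\cO(t^{-p})$ with $p>\frac{3r}4$, then $X(t)\to x^*$ a.s. Thus any polynomial decay is admissible for small $r$, even when $\sigma$ is not square-integrable. For isotropic noise with $p=\frac{3r}{4}$, the set of cluster points of $X$ is all of $S$. For isotropic noise with $p<1+\frac r4$ we compute the exact almost sure size of the energy, for every $f$ (Theorem~\ref{thm:power-noise}).
\end{itemize}

Without noise, \eqref{eq:S} reduces to
\begin{align}\tag{TRIGS}
\ddot x(t)+\delta\sqrt{\eps(t)}\dot x(t)+\nabla f(x(t))+\eps(t)x(t)=0,
\end{align}
which is due to Attouch and L\'aszl\'o \cite{al}. Strong convergence and rates of the type \eqref{eq:old-rates} were proved by Attouch, Balhag, Chbani and Riahi \cite{abcr1,abcr2}, from whom we take the idea of centring the energy at $x_{\eps(t)}$. The system with independent exponents,
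\begin{align*}
\ddot x(t)+\frac{\alpha}{t^q}\dot x(t)+\nabla f(x(t))+\frac{c}{t^r}x(t)=0,
\end{align*}
was studied by L\'aszl\'o \cite{laszlo} and recently by Li, He and Xiao \cite{lhx}. For $q=\frac r2$, Theorem 3.1 of \cite{lhx} gives $x(t)\to x^*$, $f(x(t))-\inf_\cH f=o(t^{-r})$ and $\|\dot x(t)\|=o(t^{-r/2})$, including the critical case $r=2$, $\alpha>3$. The case $\sigma=0$ of Theorem~\ref{thm:main}(i) is therefore due to them. The last two rates in \eqref{eq:new-rates} are faster than the deterministic rates just quoted.

In the stochastic setting, almost sure convergence to $x^*$ for the first order inclusion
\begin{align*}
dX(t)\in-\big(\partial F(X(t))+\eps(t)X(t)\big)dt+\sigma(t,X(t))dW(t)
\end{align*}
was shown by Maulen-Soto, Fadili and Attouch \cite{mfa}. It was transferred to an inertial system with implicit Hessian damping in \cite{mfao}. Both papers work with sufficient integrability conditions on the diffusion. See \cite{gps} for monotone operators, and \cite{bs} for inertial primal-dual dynamics without regularization, where $t^2$-weighted square-integrability gives the rate $\cO(t^{-2})$ and weak convergence.

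Exact conditions on fading noise are known for equations
\begin{align*}
dX(t)=-F(X(t))dt+\sigma(t)dW(t)
\end{align*}
with an autonomous, globally stable drift. The logarithmic threshold goes back to Chan and Williams \cite{cw}, and series of Gaussian tails over time blocks were used by Appleby, Cheng and Rodkina \cite{acr}. Our criterion is modelled on theirs. In our setting the friction and the strong convexity both vanish, and the minimizer moves. We use a change of time that makes the first two of order one. It also makes the Lipschitz constant of the drift unbounded, so the estimates must not depend on that constant. Perturbing the energy by a cross term and exponentiating it is a standard device for Langevin equations \cite{msh,wu}. We use the cross term with both signs, which gives matching upper and lower bounds. Its weight is the auxiliary function of Attouch and Cabot \cite{ac}.

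\section{Two-sided estimates for a general Tikhonov parameter}\label{sec:general}

Our standing assumptions are
\begin{align}\tag{A}\label{eq:A}
\begin{cases}
f:\cH\to\R\text{ is convex and differentiable, }\nabla f\text{ is Lipschitz, and }S=\argmin f\ne\emptyset;\\
\eps:[t_0,+\infty)\to(0,+\infty)\text{ is }\mathcal C^1\text{, nonincreasing, and tends to }0;\\
\sigma\text{ is deterministic and measurable, and }\|\sigma\|_{HS}^2\text{ is locally integrable};\\
X_0,Y_0\text{ are }\cF_{t_0}\text{-measurable and square-integrable.}
\end{cases}
\end{align}
We also assume throughout that $\eps$ is admissible in the following sense.

\begin{defi}
Let $\eta(t):=\frac{d}{dt}\big(\eps(t)^{-1/2}\big)\ge0$. We call $\eps$ admissible if there are $t_1\ge t_0$ and $0\le\eta_-\le\eta_+<\delta$ such that
\begin{align}\label{eq:T}
\eta_-\le\eta(t)\le\eta_+\ \text{ for all }t\ge t_1,\qquad 2\eta_+(\delta-\eta_-)<(\delta-\eta_+)^2 .
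\end{align}
\end{defi}

This holds if $\eta$ has a limit smaller than $\frac\delta3$, and also if $\limsup\eta\le\frac\delta4$. The growth condition in \cite[Definition 2.1]{schindler} forces $\eta<\frac\delta5$ for large $t$, so it is covered.

\begin{thm}
The system \eqref{eq:S} has a unique continuous adapted solution. It satisfies $\E\sup_{t_0\le t\le T}(\|X(t)\|^2+\|Y(t)\|^2)<+\infty$ for every $T>t_0$.
\end{thm}
\begin{proof}
Let $M(t)=\int_{t_0}^t\sigma\,dW$. Along each path, the system is an ordinary differential equation for $(X,Y-M)$. Its right-hand side is continuous in time and globally Lipschitz in the state, uniformly on $[t_0,T]$. Picard iteration gives a unique solution, which is adapted. Gronwall's lemma bounds it by a constant times $1+\|X_0\|+\|Y_0\|+\sup_{[t_0,T]}\|M\|$, and this is square-integrable by Doob's inequality.
\end{proof}

We now introduce the time variable in which the analysis takes place. Fix a primitive $\tau(t)$ of $\sqrt{\eps(t)}$. Since $\eta$ is bounded, $\eps(t)^{-1/2}=\cO(t)$, and hence $\tau(t)\to+\infty$. We regard all functions of $t\ge t_1$ as functions of $\tau$, and a prime denotes $\frac{d}{d\tau}$. For instance, $\eps'=-2\eta\eps$. With $\varphi_t:=f+\frac{\eps(t)}2\|\cdot\|^2$, set
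\begin{align*}
Z:=X-x_\eps,\qquad V:=\frac{Y}{\sqrt\eps},\qquad G:=\frac{\nabla\varphi_t(X)}{\eps},\qquad a:=\delta-\eta,\qquad \Sigma:=\eps^{-\frac34}\sigma .
\end{align*}
The process $B=\int_{t_1}^t\eps^{1/4}dW$ is a cylindrical Brownian motion in the time $\tau$, and \eqref{eq:S} becomes
\begin{align}\label{eq:rescaled}
dX=Vd\tau,\qquad dV=-(aV+G)d\tau+\Sigma\,dB .
\end{align}
The energy we study is
\begin{align*}
\cE:=\Phi+\frac12\|V\|^2,\qquad\text{where}\quad \Phi:=\frac{\varphi_t(X)-\varphi_t(x_\eps)}{\eps}.
\end{align*}
Because $\varphi_t$ is $\eps$-strongly convex,
\begin{align}\label{eq:convex}
\Phi\ge\frac12\|Z\|^2,\qquad \langle G,Z\rangle\ge\Phi+\frac12\|Z\|^2 .
\end{align}
Moreover, Lemma~\ref{lem:curve} gives, for almost every $\tau$,
\begin{align}\label{eq:curve}
\|x_\eps'\|^2\le\eta\,(\|x_\eps\|^2)',\qquad \|x_\eps'\|\le2\eta\|x^*\| .
\end{align}

\begin{defi}
A gauge is a positive $\mathcal C^1$ function $g(\tau)$, defined for large $\tau$, with $g'/g\to0$. For a nonnegative function $u(\tau)$ or sequence $(u_n)$ we write
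\begin{align*}
[u]_g:=\limsup_{\tau\to+\infty}\frac{u(\tau)}{g(\tau)},\qquad [u_n]_g:=\limsup_{n\to+\infty}\frac{u_n}{g(n)} .
\end{align*}
For large integers $n$, define $T_n$ by $\tau(T_n)=n$, and put
\begin{gather*}
Q_n:=\int_n^{n+1}\Sigma\Sigma^*d\tau,\qquad s_n:=\trace Q_n=\int_{T_n}^{T_{n+1}}\frac{\|\sigma\|_{HS}^2}{\eps}dt,\qquad q_n:=\int_n^{n+1}\|\Sigma\|^2d\tau=\int_{T_n}^{T_{n+1}}\frac{\|\sigma\|^2}{\eps}dt,\\
\Lambda(g):=\inf\Big\{\beta>0:\ \sum_n e^{-\beta g(n)/q_n}<+\infty\Big\},\qquad \Theta(g):=[s_n]_g+\Lambda(g).
\end{gather*}
Here $\inf\emptyset=+\infty$, and terms with $q_n=0$ count as $0$.
\end{defi}

For a gauge, $g(\tau)/g(n)\to1$ uniformly for $|\tau-n|\le2$. We use this without further comment. The almost sure necessity statements will require
\begin{align}\tag{N}\label{eq:N}
q_n=\cO(\|Q_n\|).
\end{align}
This always holds in $\R^d$, because $q_n\le\trace Q_n\le d\|Q_n\|$. It also holds in any dimension if $\sigma(t)$ is a scalar function times a fixed operator, because then $q_n=\|Q_n\|$.

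To perturb the energy, let $\ell(\tau):=\int_\tau^{+\infty}\exp(-\int_\tau^ua)\,du$. Then
\begin{align}\label{eq:ell}
\ell'=a\ell-1,\qquad \frac1{\delta-\eta_-}\le\ell\le\frac1{\delta-\eta_+}.
\end{align}
For $k\in\R$ define
\begin{align*}
J:=\ell\langle Z,V\rangle+\frac12\|Z\|^2,\qquad \cE_k:=\cE+kJ,
\end{align*}
and set
\begin{align}\label{eq:Delta}
\Delta:=\eta\big(\|x_\eps\|^2-\|X\|^2\big)=-\eta\|Z\|^2-2\eta\langle x_\eps,Z\rangle .
\end{align}
The paths of $X$ are $\mathcal C^1$, so the ordinary chain rule and Lemma~\ref{lem:curve} give $\Phi'=\langle G,V\rangle+2\eta\Phi+\Delta$. The paths of $Z$ are locally Lipschitz with $Z'=V-x_\eps'$. Apply It\^o's formula to $\|V\|^2$ and the product rule to $\ell\langle Z,V\rangle$. The terms in $\langle Z,V\rangle$ cancel by \eqref{eq:ell}, and we find
\begin{align}
dJ&=\big(\ell\|V\|^2-\ell\langle G,Z\rangle-\langle x_\eps',\ell V+Z\rangle\big)d\tau+\ell\langle Z,\Sigma dB\rangle,\label{eq:dJ}\\
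d\cE_k&=\Big(-(a-k\ell)\|V\|^2-k\ell\langle G,Z\rangle+2\eta\Phi+\Delta-k\langle x_\eps',\ell V+Z\rangle+\frac12\|\Sigma\|_{HS}^2\Big)d\tau\notag\\
&\qquad+\langle V+k\ell Z,\Sigma dB\rangle.\label{eq:dE}
\end{align}
No second derivative of $f$ is involved. By the moment bound above, both stochastic integrals are square-integrable martingales on bounded intervals.

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\delta,\eta_-,\eta_+$ and may change from line to line.

\begin{lem}\label{lem:energy}
There are $k,\kappa>0$, depending only on $\delta,\eta_-,\eta_+$, and a deterministic function $b$ with
\begin{align}\label{eq:b}
0\le b\le5\eta^2\|x^*\|^2,\qquad b_n:=\int_n^{n+1}b\,d\tau\to0,
\end{align}
such that $c\cE\le\cE_k\le C\cE$, $\|V+k\ell Z\|^2\le2\cE_k$, and
\begin{align}
d\cE_k&\le\Big(-\kappa\cE_k+Cb+\frac12\|\Sigma\|_{HS}^2\Big)d\tau+\langle V+k\ell Z,\Sigma dB\rangle,\label{eq:upper}\\
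d\cE&\ge\Big(-C\cE-Cb+\frac12\|\Sigma\|_{HS}^2\Big)d\tau+\langle V,\Sigma dB\rangle.\label{eq:lower}
\end{align}
\end{lem}
\begin{proof}
By \eqref{eq:T} we can choose $k$ with $2\eta_+(\delta-\eta_-)<k<(\delta-\eta_+)^2$. Then $k\ell^2<1$. The comparisons between $\cE$, $\cE_k$ and $\|V+k\ell Z\|^2$ follow from \eqref{eq:convex} and
\begin{align*}
\cE_k=\Phi+\frac12\|V+k\ell Z\|^2+\frac k2(1-k\ell^2)\|Z\|^2 .
\end{align*}
By \eqref{eq:ell}, both $a-k\ell$ and $k\ell-2\eta$ are bounded below by a constant $\nu>0$. Hence the first three terms of the drift in \eqref{eq:dE} add up to at most $-\nu\cE$.

Choose $m>1$ with $\frac{2\eta_+}{m-1}\le\frac\nu4$, and define
\begin{align*}
\rho:=\|x^*\|^2-\|x_{m\eps}\|^2,\qquad b:=\|x_\eps'\|^2+\min\big(\eta^2\|x^*\|^2,\rho\big).
\end{align*}
Then \eqref{eq:b} follows from \eqref{eq:curve} and the convergence of $x_\eps$ and $x_{m\eps}$ to $x^*$.

We estimate $\Delta$ in two ways. Since $x_{m\eps}$ minimizes $\varphi_t+\frac{(m-1)\eps}{2}\|\cdot\|^2$, we have
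\begin{align*}
\varphi_t(X)+\frac{(m-1)\eps}2\|X\|^2\ge\varphi_t(x_\eps)+\frac{(m-1)\eps}2\|x_{m\eps}\|^2 .
\end{align*}
Also $\eps\Phi\ge\varphi_t(X)-\varphi_t(x^*)\ge\frac\eps2(\|X\|^2-\|x^*\|^2)$. Together these give
\begin{align*}
\|x_{m\eps}\|^2-\frac{2\Phi}{m-1}\le\|X\|^2\le\|x^*\|^2+2\Phi .
\end{align*}
As $\|x_{m\eps}\|\le\|x_\eps\|\le\|x^*\|$, the first expression in \eqref{eq:Delta} yields $-C\Phi-C\rho\le\Delta\le\frac\nu4\Phi+C\rho$. The second expression, Young's inequality and \eqref{eq:convex} yield the same bounds with $\eta^2\|x^*\|^2$ in place of $\rho$. Therefore
\begin{align*}
-C\Phi-Cb\le\Delta\le\frac\nu4\Phi+Cb .
\end{align*}
Finally, $k|\langle x_\eps',\ell V+Z\rangle|\le\frac\nu4\cE+Cb$. So the drift in \eqref{eq:dE} is at most $-\frac\nu2\cE+Cb+\frac12\|\Sigma\|_{HS}^2$, which proves \eqref{eq:upper}. Inequality \eqref{eq:lower} follows from \eqref{eq:dE} with $k=0$ and the lower bound on $\Delta$.
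\end{proof}

The first consequence is that, for each single $f$ and up to the deterministic term $b_n$, the expected energy has the same order as $s_n$.

\begin{thm}\label{thm:mean}
For every gauge $g$,
\begin{align*}
[\E\cE]_g\le C\big([s_n]_g+[b_n]_g\big)\qquad\text{and}\qquad [s_n]_g\le C\big([\E\|V\|^2]_g+[b_n]_g\big).
\end{align*}
\end{thm}
\begin{proof}
Taking expectations in \eqref{eq:upper} gives
\begin{align*}
\E\cE_k(\tau)\le e^{-\kappa(\tau-n)}\E\cE_k(n)+C(b_n+s_n)\qquad\text{for }\tau\in[n,n+1].
\end{align*}
Lemma~\ref{lem:recursion} bounds $[\E\cE_k(n)]_g$, and the same inequality then gives the first claim.

For the second, let $v=\E\|V\|^2$, $\phi=\E\Phi$, $j=\E J$ and $v_n=\int_n^{n+1}(v+b)d\tau$. From \eqref{eq:dJ}, \eqref{eq:convex} and Young's inequality,
\begin{align}\label{eq:virial}
j'\le-c\phi+C(v+b),\qquad -Cv\le j\le2\phi+Cv .
\end{align}
Hence $j'\le-\frac c2j+C(v+b)$, so the positive parts satisfy $j(n+1)_+\le e^{-c/2}j(n)_++Cv_n$. Integrating \eqref{eq:virial} also gives
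\begin{align*}
c\int_n^{n+1}\phi\,d\tau\le j(n)_++Cv(n+1)+Cv_n .
\end{align*}
By Lemma~\ref{lem:recursion}, we conclude that $[\int_n^{n+1}\E\cE\,d\tau]_g\le C([v]_g+[b_n]_g)$. Now integrate \eqref{eq:lower} over $[n,z]$, take expectations, and average over $z\in[n+1,n+2]$. This yields $s_n\le C\int_n^{n+2}(\E\cE+b)d\tau$, and the claim follows.
\end{proof}

Along single paths the series in $\Lambda(g)$ enters as well.

\begin{thm}\label{thm:as}
Let $g$ be a gauge.
\begin{enumerate}[(i)]
\item For every $f$ we have $[\cE]_g\le C(\Theta(g)+[b_n]_g)$ a.s.
\item Let $f=\frac\mu2\|\cdot\|^2$ with $\mu\ge0$. Then $[\E\Phi]_g\ge c[s_n]_g$. If \eqref{eq:N} holds, then a.s.
\begin{align*}
[\Phi]_g\ge c\,\Theta(g)\qquad\text{and}\qquad[\|V\|^2]_g\ge c\,\Theta(g),
\end{align*}
where $c$ also depends on the constant in \eqref{eq:N}.
\end{enumerate}
\end{thm}
\begin{proof}
(i) We may assume $\Lambda(g)<+\infty$. Fix $\beta>\Lambda(g)$. On $[n,n+1]$ let $F(\tau)=e^{\kappa(\tau-n)}\cE_k(\tau)$, and let $F_n^*$ be its maximum. By Lemma~\ref{lem:energy},
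\begin{align*}
F(\tau)\le\cE_k(n)+C(b_n+s_n)+M_n(\tau),
\end{align*}
where $M_n$ is a continuous martingale with $M_n(n)=0$ and $\langle M_n\rangle(n+1)\le2e^\kappa q_nF_n^*$.

Put $\theta=e^{-\kappa}(1-e^{-\kappa/2})$, and apply Theorem~\ref{thm:tools}(i) with $\alpha=\theta/q_n$ and $y=\beta g(n)/\theta$. Outside an event of probability at most $e^{-\beta g(n)/q_n}$,
\begin{align*}
\max_{[n,n+1]}M_n\le(1-e^{-\kappa/2})F_n^*+\frac{\beta g(n)}{\theta}.
\end{align*}
If $q_n=0$, this holds because $M_n=0$. By the Borel--Cantelli lemma, a.s.\ for all large $n$,
\begin{align*}
F_n^*\le e^{\kappa/2}\cE_k(n)+C\big(b_n+s_n+\beta g(n)\big).
\end{align*}
Since $\cE_k(n)\le e^{-\kappa}F_{n-1}^*$, Lemma~\ref{lem:recursion} gives $[F_n^*]_g\le C([b_n]_g+[s_n]_g+\beta)$. As $\cE\le CF_n^*$ on $[n,n+1]$, it remains to let $\beta$ decrease to $\Lambda(g)$ along a sequence.

(ii) Here $x_\eps=0$, $G=\omega^2X$ and $\Phi=\frac12\|\omega X\|^2$, where $\omega:=\sqrt{1+\mu/\eps}\ge1$. Let $y_u$ solve the scalar equation
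\begin{align}\label{eq:kernel}
y''+ay'+\omega^2y=0,\qquad y(u)=0,\quad y'(u)=1 .
\end{align}
Set $I=[n+1,n+2]$. We first show that there is $c_0=c_0(\delta)>0$ such that
\begin{align}\label{eq:equipartition}
A_1:=\int_I\omega^2y_u^2\,d\tau\ge c_0\quad\text{and}\quad A_2:=\int_I(y_u')^2d\tau\ge c_0\qquad\text{for all }u\in[n,n+1].
\end{align}
Let $\psi=(y_u')^2+\omega^2y_u^2$. From $0\le(\omega^2)'\le2\eta\omega^2$ we get $|\psi'|\le2\delta\psi$, so $e^{-4\delta}\le\psi\le e^{4\delta}$ on $I$. Multiply \eqref{eq:kernel} by $\chi y_u$, where $\chi(\tau)=\sin^2(\pi\tau)$, and integrate by parts:
\begin{align*}
\Big|\int_I\chi\big((y_u')^2-\omega^2y_u^2\big)d\tau\Big|=\Big|\int_I(a\chi-\chi')y_uy_u'\,d\tau\Big|\le(\delta+\pi)\sqrt{A_1A_2}.
\end{align*}
Consequently $\frac12e^{-4\delta}\le\int_I\chi\psi\,d\tau\le2\min(A_1,A_2)+(\delta+\pi)\sqrt{A_1A_2}$. Since $\max(A_1,A_2)\le e^{4\delta}$, this proves \eqref{eq:equipartition}.

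For $z\in I$, variation of constants in \eqref{eq:rescaled} gives
\begin{align*}
\omega(z)X(z)=\zeta_z+\xi_z,\qquad \xi_z:=\int_n^z\omega(z)y_u(z)\Sigma(u)dB(u).
\end{align*}
Here $\zeta_z$ is $\cF_{T_n}$-measurable, and $\xi_z$ is a centred Gaussian vector independent of $\cF_{T_n}$. By \eqref{eq:equipartition} and Fubini's theorem,
\begin{align}\label{eq:cov}
\int_I\E\langle\xi_z,h\rangle^2dz\ge c_0\langle Q_nh,h\rangle\qquad\text{for all }h\in\cH .
\end{align}
The law of $\xi_z$ is symmetric, and $\max(\|\zeta+\xi\|,\|\zeta-\xi\|)\ge\|\xi\|$. Hence, for $y\geq 0$,
\begin{align}\label{eq:symmetry}
\Prob\big(2\Phi(z)\ge y\mid\cF_{T_n}\big)\ge\frac12\Prob\big(\|\xi_z\|^2\ge y\big).
\end{align}

Summing \eqref{eq:cov} over an orthonormal basis, we find a deterministic $z_n\in I$ with $\E\|\xi_{z_n}\|^2\ge c_0s_n$. Thus $2\E\Phi(z_n)\ge c_0s_n$, which is the claim in expectation. A centred Gaussian vector satisfies $\E\|\xi\|^4\le3(\E\|\xi\|^2)^2$. So the Paley--Zygmund inequality and \eqref{eq:symmetry} give
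\begin{align*}
\Prob\big(4\Phi(z_n)\ge c_0s_n\mid\cF_{T_n}\big)\ge\frac1{24}.
\end{align*}
This event belongs to $\cF_{T_{n+2}}$. Apply Theorem~\ref{thm:tools}(ii) along a subsequence with gaps at least $2$ on which $s_n/g(n)\to[s_n]_g$. It follows that $4[\Phi]_g\ge c_0[s_n]_g$ a.s.

Next assume \eqref{eq:N}, and take for $h$ a unit eigenvector of the compact operator $Q_n$ with eigenvalue $\|Q_n\|$. By \eqref{eq:cov}, there are $c_1>0$ and deterministic $\tilde z_n\in I$ with $\E\langle\xi_{\tilde z_n},h\rangle^2\ge c_1q_n$ for large $n$. A standard normal variable exceeds $x\ge0$ with probability at least $ce^{-x^2}$. Hence \eqref{eq:symmetry} gives
\begin{align*}
\Prob\big(2\Phi(\tilde z_n)\ge c_1\beta g(n)\mid\cF_{T_n}\big)\ge c\,e^{-\beta g(n)/q_n}.
\end{align*}
If $0<\beta<\Lambda(g)$, the right-hand side has infinite sum over the even or over the odd $n$. Theorem~\ref{thm:tools}(ii) now shows that $2[\Phi]_g\ge c_1\Lambda(g)$ a.s. This proves the claim for $\Phi$.

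For $V(z)$ the kernel $\omega(z)y_u(z)$ is replaced by $y_u'(z)$. The same argument applies, using the bound on $A_2$ in place of the bound on $A_1$.
\end{proof}

If the noise intensity varies slowly, the constant in the almost sure bound can be computed. For isotropic noise it is attained by every objective function.

\begin{thm}\label{thm:exact}
Suppose that $\eta\to0$ and $\Sigma=\sqrt w\,\Gamma$, where $\Gamma$ is a fixed Hilbert--Schmidt operator with $\|\Gamma\|=1$ and $w$ is a gauge with $\eta^2=o(w)$. Then
\begin{align*}
\limsup_{\tau\to+\infty}\frac{\cE(\tau)}{w(\tau)\log\tau}\le\frac1{2\delta}\quad\text{a.s.}
\end{align*}
If $\cH=\R^d$ and $\Gamma=\Id$, then equality holds a.s., for every $f$ and all initial data.
\end{thm}
\begin{proof}
Since $\eta\to0$, we have $a\to\delta$ and $\ell\to\frac1\delta$. Fix $\theta>0$ with $\theta\ne2\delta$. Let $\lambda\neq0$ have the sign of $2\delta-\theta$, with $|\lambda|$ small in terms of $\theta$ and $\delta$. In this proof we take $k=\delta\lambda$, so that $k\ell\to\lambda$ and
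\begin{align}\label{eq:close}
|\cE_k-\cE|\le C|\lambda|\cE\le\frac12\cE .
\end{align}
Let $U:=\exp(\theta\cE_k/w)\ge1$. By \eqref{eq:dE} and It\^o's formula, $dU=\theta UD\,d\tau+dM$, where $M$ is a continuous local martingale and
\begin{align*}
D&=\frac Rw+\frac12\|\Gamma\|_{HS}^2+o(1)\Big(1+\frac{\cE}{w}\Big),\\
R&:=-(\delta-\lambda)\|V\|^2-k\ell\langle G,Z\rangle+\frac\theta2\|\Gamma^*(V+\lambda Z)\|^2 .
\end{align*}
Each $o(1)$ is bounded in modulus by a deterministic function tending to $0$. To obtain this form we used $w'/w\to0$ and, from \eqref{eq:curve} and \eqref{eq:Delta},
\begin{align*}
|2\eta\Phi+\Delta-k\langle x_\eps',\ell V+Z\rangle|\le C\eta\cE+C\eta\|x^*\|\sqrt{\cE}\le C\Big(\eta+\frac{\eta\|x^*\|}{\sqrt w}\Big)(w+\cE).
\end{align*}
We will estimate $R$ with \eqref{eq:convex} and the inequality $\theta|\langle V,Z\rangle|\le\theta^2\|V\|^2+\frac14\|Z\|^2$.

\emph{Upper bound.} Let $\theta<2\delta$, so that $\lambda>0$. For small $\lambda$,
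\begin{align*}
R\le-\Big(\delta-\frac\theta2-\lambda(1+\theta^2)\Big)\|V\|^2-\lambda\Phi-\Big(\frac\lambda4-\frac{\theta\lambda^2}2\Big)\|Z\|^2+o(1)\cE\le-\lambda\cE+o(1)\cE .
\end{align*}
Hence $D\le1+\frac12\|\Gamma\|_{HS}^2-\frac{\lambda\cE}{2w}$ after a deterministic time. In particular $D>0$ only when $\cE/w$, and with it $U$, lies below a fixed constant. So $\theta UD\le K$ for a deterministic constant $K>0$. For $\alpha>0$ we obtain
\begin{align*}
d(\tau^{-1-\alpha}U)\le K\tau^{-1-\alpha}d\tau+\tau^{-1-\alpha}dM .
\end{align*}
By Theorem~\ref{thm:tools}(iii), $U=\cO(\tau^{1+\alpha})$ a.s. In view of \eqref{eq:close}, this gives
\begin{align*}
\limsup_{\tau\to+\infty}\frac{\cE}{w\log\tau}\le\frac{1+\alpha}{\theta(1-C\lambda)}\quad\text{a.s.}
\end{align*}
Let $\alpha,\lambda\to0$ and then $\theta\uparrow2\delta$ along sequences.

\emph{Lower bound.} Let $\Gamma=\Id$ and $\theta>2\delta$, so that $\lambda<0$. For small $|\lambda|$,
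\begin{align*}
R\ge\Big(\frac\theta2-\delta-|\lambda|(1+\theta^2)\Big)\|V\|^2+|\lambda|\Phi+o(1)\cE\ge|\lambda|\cE+o(1)\cE .
\end{align*}
Hence $D\ge\frac14$ after a deterministic time. Since $U\ge1$, it follows that $dU\ge\frac\theta4d\tau+dM$.

For large $T$ and $y>0$, let $\varrho$ be the first time in $[T,2T]$ at which $U\ge y$, with $\varrho=2T$ if there is none. On $\{U(T)<y\}$ the process $U$ stays at most $y$ on $[T,\varrho]$. Localization and optional stopping give
\begin{align*}
y\ge\frac\theta4\E\big(\mathbf 1_{\{U(T)<y\}}(\varrho-T)\big)\ge\frac{\theta T}{4}\,\Prob\Big(\max_{[T,2T]}U<y\Big).
\end{align*}
Take $T=2^j$ and $y=T^{1-\alpha}$ with $0<\alpha<1$. By the Borel--Cantelli lemma, a.s.\ $\max_{[T,2T]}U\ge T^{1-\alpha}$ for all large $j$. Therefore
\begin{align*}
\limsup_{\tau\to+\infty}\frac{\cE}{w\log\tau}\ge\frac{1-\alpha}{\theta(1+C|\lambda|)}\quad\text{a.s.}
\end{align*}
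Let $\alpha,\lambda\to0$ and then $\theta\downarrow2\delta$ along sequences.
\end{proof}

\begin{rmk}
The constants in Theorems~\ref{thm:mean} and~\ref{thm:as}(i) depend neither on the Lipschitz constant of $\nabla f$ nor on the dimension. The upper bounds on the energy in these two theorems use only upper bounds on $\|\sigma\|_{HS}$ and $\|\sigma\|$. They therefore remain valid for progressively measurable diffusions, including state-dependent ones, if $s_n$ and $q_n$ are computed from deterministic majorants of these norms.
\end{rmk}

The next lemma translates energy bounds into the quantities of interest. It slightly refines \cite[Lemma 1]{abcr2} and \cite[Lemma 2.5]{schindler}.

\begin{lem}\label{lem:translate}
We have $\|X-x_\eps\|^2+\|Y\|^2/\eps\le2\cE$ and
\begin{align*}
f(X)-\inf_\cH f\le\eps\Big(\cE+\min\Big(\frac12\|x^*\|^2,\ \|x^*\|\,\|X-x^*\|\Big)\Big).
\end{align*}
\end{lem}
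\begin{proof}
The first inequality follows from \eqref{eq:convex}. From $\varphi_t(x_\eps)\le\varphi_t(x^*)$ we get $f(X)-\inf_\cH f\le\eps\Phi+\frac\eps2(\|x^*\|^2-\|X\|^2)$. It remains to note that $\frac12(\|x^*\|^2-\|X\|^2)\le\langle x^*,x^*-X\rangle$.
\end{proof}

We close this section by showing that isotropic noise of size $\eps^{3/4}$ destroys the selection of $x^*$ whenever there is more than one minimizer.

\begin{prop}\label{prop:cluster}
Let $\cH=\R^d$ and $\sigma=\sigma_0\eps^{3/4}\Id$ with $\sigma_0>0$. Then, for every $f$, almost surely every point of $S$ is a cluster point of $X(t)$ as $t\to+\infty$.
\end{prop}
\begin{proof}
Here $\Sigma=\sigma_0\Id$, and $s_n=s:=\|\Sigma\|_{HS}^2$ is constant. Fix $\bar x\in S$ and $\rho>0$, and define $K$ by $K\delta\rho^2=2+\frac s2$. Put $u=X-\bar x$, $\tilde V=V+2\delta u$ and
\begin{align*}
\Psi:=\frac{f(X)-\inf_\cH f}{\eps}+\frac12\|\tilde V\|^2+\frac K2\|u\|^2 .
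\end{align*}
By Lemma~\ref{lem:translate}, $\Psi$ is at most a constant times $1+\cE$. So $K_1:=\sup_\tau\E\Psi$ is finite by Theorem~\ref{thm:mean}.

By \eqref{eq:rescaled}, $\Psi$ has the martingale part $\sigma_0\langle\tilde V,dB\rangle$ and the drift
\begin{align*}
\frac{2\eta(f(X)-\inf_\cH f)-2\delta\langle\nabla f(X),u\rangle}{\eps}+\langle\tilde V,(2\delta-a)V-u-\bar x\rangle+K\langle u,\tilde V\rangle-2K\delta\|u\|^2+\frac s2 .
\end{align*}
The first term is nonpositive by convexity. Insert $V=\tilde V-2\delta u$ and use Young's inequality. For some constant $K_2>0$, the drift is then at most $-K\delta\|u\|^2+K_2\|\tilde V\|^2+1+\frac s2$. This is at most $-1+K_2\|\tilde V\|^2$ when $\|u\|\ge\rho$.

Let $\theta=2K_2/\sigma_0^2$ and $U=e^{-\theta\Psi}\in(0,1]$. By It\^o's formula, the drift of $U$ is at least $\theta U$ as long as $\|u\|\ge\rho$. Fix $T$, and let $A$ be the event that $\|u\|>\rho$ on $[T,+\infty)$. Stopping at the first time after $T$ at which $\|u\|\le\rho$, we get
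\begin{align*}
\int_T^{+\infty}\E(\mathbf 1_AU)\,d\tau\le\frac1\theta .
\end{align*}
If $\Prob(A)>0$, Jensen's inequality gives $\E(\mathbf 1_AU)\ge\Prob(A)e^{-\theta K_1/\Prob(A)}$ for all $\tau\geq T$, a contradiction. Thus $\Prob(A)=0$. Now let $T$ and $1/\rho$ run through the large integers and $\bar x$ through a countable dense subset of $S$. The claim follows because the set of cluster points is closed.
\end{proof}

\section{A polynomially decaying regularization parameter}\label{sec:power}

From now on $\eps(t)=t^{-r}$, so that the system is
\begin{align*}
\begin{cases}
dX(t)=Y(t)dt\\
dY(t)=\big(-\delta t^{-\frac r2}Y(t)-\nabla f(X(t))-t^{-r}X(t)\big)dt+\sigma(t)dW(t).
\end{cases}
\end{align*}
For $r<2$ we take $\tau=\frac2{2-r}t^{1-\frac r2}$, which gives $T_n=(\frac{2-r}{2}n)^{\frac2{2-r}}$. For $r=2$ we take $\tau=\log t$, which gives $T_n=e^n$. In both cases
\begin{align*}
s_n=\int_{T_n}^{T_{n+1}}t^r\|\sigma(t)\|_{HS}^2dt,\qquad q_n=\int_{T_n}^{T_{n+1}}t^r\|\sigma(t)\|^2dt .
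\end{align*}
We say that an estimate holds in expectation if it holds for the expected value of its left-hand side. The following theorem is our main result.

\begin{thm}\label{thm:main}
Assume \eqref{eq:A}. Let $0<r<2$ and $\delta>0$, or let $r=2$ and $\delta>3$.
\begin{enumerate}[(i)]
\item If $s_n\to0$, then the estimates
\begin{align}\label{eq:main-convergence}
\|X(t)-x^*\|^2=o(1),\qquad f(X(t))-\inf_\cH f=o(t^{-r}),\qquad \|Y(t)\|^2=o(t^{-r})
\end{align}
hold in expectation. If in addition $\sum_ne^{-\beta/q_n}<+\infty$ for every $\beta>0$, they hold a.s.
\item Let $r<2$ and $0\le\gamma\le2-r$. If $s_n=\cO(T_n^{-\gamma})$, then the estimates
\begin{align}\label{eq:main-rates}
\|X(t)-x_{\eps(t)}\|^2=\cO(t^{-\gamma}),\qquad\|Y(t)\|^2=\cO(t^{-r-\gamma})
\end{align}
hold in expectation. If in addition $\sum_ne^{-\beta/(T_n^\gamma q_n)}<+\infty$ for some $\beta>0$, they hold a.s.
\item These conditions are necessary. Fix the initial data and any one of the estimates in \eqref{eq:main-convergence} or \eqref{eq:main-rates}. If it holds in expectation for every $f$, then the corresponding condition on $s_n$ is satisfied. If \eqref{eq:N} holds and the estimate holds with positive probability for every $f$, then the corresponding conditions on both $s_n$ and $q_n$ are satisfied.
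\item The conditions in (i) hold if $\int^{+\infty}t^r\|\sigma(t)\|_{HS}^2dt<+\infty$, and those in (ii) hold if $\int^{+\infty}t^{r+\gamma}\|\sigma(t)\|_{HS}^2dt<+\infty$. In particular, $\int^{+\infty}t^2\|\sigma(t)\|_{HS}^2dt<+\infty$ implies \eqref{eq:new-rates}, a.s.\ and in expectation.
\end{enumerate}
\end{thm}
\begin{proof}
We have $\eta=\frac r2t^{\frac r2-1}$. This tends to $0$ if $r<2$ and equals $1<\frac\delta3$ if $r=2$. So $\eps$ is admissible.

(i) Take $g=1$. Then $[b_n]_g=0$ by \eqref{eq:b}, and the two conditions say that $[s_n]_g=0$ and $\Lambda(g)=0$. Theorems~\ref{thm:mean} and~\ref{thm:as}(i) give $\E\cE\to0$ and $\cE\to0$ a.s., respectively. Since $x_\eps\to x^*$, the first inequality of Lemma~\ref{lem:translate} yields the claims for $X$ and $Y$. The second inequality then yields the claim for the function values.

(ii) Take $g=t^{-\gamma}$. It is a gauge because $g'/g=-\gamma t^{\frac r2-1}\to0$. By \eqref{eq:b}, $b=\cO(t^{r-2})$, so $[b_n]_g<+\infty$. The two conditions say that $[s_n]_g$ and $\Lambda(g)$ are finite. The same two theorems and Lemma~\ref{lem:translate} give \eqref{eq:main-rates}.

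(iii) Use the same gauges. For $f=0$ we have $x_\eps=x^*=0$ and $\|X\|^2=2\Phi$. For $f=\frac12\|\cdot\|^2$ we have $t^r(f(X)-\inf_\cH f)=\Phi/(1+\eps)$. In all cases $t^r\|Y\|^2=\|V\|^2$. The necessity for $\E\|Y\|^2$ follows from the second inequality of Theorem~\ref{thm:mean}, even if the estimate is known for only one $f$. All other cases follow from Theorem~\ref{thm:as}(ii).

(iv) For $\gamma\ge0$, the integral condition gives $\sum_nT_n^\gamma s_n<+\infty$. Hence $T_n^\gamma s_n\to0$. Since $q_n\le s_n$ and $e^{-\beta/x}\le x/\beta$ for $x>0$, the series converges for every $\beta>0$. For the last assertion, use (i) and, if $r<2$, also (ii) with $\gamma=2-r$.
\end{proof}

For noise that decays like a power of $t$, the results take the following form.

\begin{thm}\label{thm:power-noise}
Let $0<r<2$, $\delta>0$ and $\|\sigma(t)\|_{HS}=\cO(t^{-p})$.
\begin{enumerate}[(i)]
\item Almost surely,
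\begin{align*}
\|X(t)-x_{\eps(t)}\|^2+t^r\|Y(t)\|^2&=\cO\big(t^{r-2}+t^{\frac{3r}2-2p}\log t\big),\\
f(X(t))-\inf_\cH f&=\cO\big(t^{-r}+t^{\frac r2-2p}\log t\big).
\end{align*}
The same estimates hold in expectation without the logarithms. If $p>\frac{3r}4$, then \eqref{eq:main-convergence} holds a.s.\ and in expectation.
\item Let $\cH=\R^d$ and $\sigma(t)=\sigma_0t^{-p}\Id$ with $\sigma_0>0$ and $p<1+\frac r4$. Then, for every $f$,
\begin{align*}
\limsup_{t\to+\infty}\frac{\varphi_t(X(t))-\min_\cH\varphi_t+\frac12\|Y(t)\|^2}{t^{\frac r2-2p}\log t}=\frac{(2-r)\sigma_0^2}{4\delta}\quad\text{a.s.}
\end{align*}
If $p=\frac{3r}4$, then the set of cluster points of $X(t)$ as $t\to+\infty$ is a.s.\ equal to $S$.
\end{enumerate}
\end{thm}
\begin{proof}
(i) Let $w=t^{\frac{3r}2-2p}$. Then $\|\Sigma\|_{HS}^2=\cO(w)$. The functions $w$, $g_1=t^{r-2}+w$ and $g_2=t^{r-2}+w\log t$ are gauges. Both $[s_n]_{g_i}$ and $[b_n]_{g_i}$ are finite for $i=1,2$. Since $\log\tau\sim\frac{2-r}2\log t$, we have $q_n/g_2(n)=\cO(1/\log n)$, so $\Lambda(g_2)<+\infty$. Apply Theorem~\ref{thm:mean} with $g_1$, Theorem~\ref{thm:as}(i) with $g_2$, and Lemma~\ref{lem:translate}. If $p>\frac{3r}4$, then $s_n$ is bounded by a negative power of $n$ for large $n$, and Theorem~\ref{thm:main}(i) applies.

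(ii) Now $\Sigma=\sqrt w\Id$ with $w=\sigma_0^2t^{\frac{3r}2-2p}$. The condition $\eta^2=o(w)$ is equivalent to $p<1+\frac r4$. The numerator in the statement equals $t^{-r}\cE$, so the formula follows from Theorem~\ref{thm:exact}. If $p=\frac{3r}4$, then $f(X(t))\to\inf_\cH f$ a.s.\ by (i), so all cluster points lie in $S$. The reverse inclusion is Proposition~\ref{prop:cluster}.
\end{proof}

Finally, we show that no assumption on the smallness of the noise can improve the exponents in \eqref{eq:new-rates}, or replace $\cO$ by $o$ there.

\begin{prop}\label{prop:optimal}
Let $0<r<2$, $\delta>0$, $\cH=\R$ and $\sigma=0$. There is a function $f$ as in \eqref{eq:A} such that every trajectory satisfies
\begin{align*}
\limsup_{t\to+\infty}t|Y(t)|\ge r,\qquad \limsup_{t\to+\infty}t^{1-\frac r2}|X(t)-x_{\eps(t)}|\ge r\delta,
\end{align*}
and $\limsup_{t\to+\infty}t^{r+\alpha}(f(X(t))-\inf_\cH f)=+\infty$ for every $\alpha>0$.
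\end{prop}
\begin{proof}
For $j\ge1$ let $h_j=4^{-j}$, $c_j=4^{-j^2}$ and $I_j=[1-2h_j,1-h_j]$. Let $\nabla f$ be the continuous function that equals $-c_1$ on $(-\infty,\frac12]$, $-c_j$ on $I_j$ and $0$ on $[1,+\infty)$, and is affine between consecutive intervals $I_j$. It is nondecreasing, and its slopes are at most $2c_j/h_j\le2$. So $f$ satisfies \eqref{eq:A}, with $x^*=1$.

As long as $c_j/\eps\in I_j$, we have $x_\eps=c_j/\eps$ and $(\log x_\eps)'=2\eta$. Let $K_j$ be the $\tau$-interval during which $x_\eps$ crosses the middle third of $I_j$. On $K_j$ we have $c_j\le\eps\le2c_j$. Hence, for every $\alpha>0$, $t^{-\alpha}=o(h_j)$ uniformly on $K_j$ as $j\to+\infty$.

Theorem~\ref{thm:main}(ii) with $\gamma=2-r$ now gives $|Z|+|V|=o(h_j)$ on $K_j$. So for large $j$ we have $X\in I_j$ on $K_j$, and therefore $G=X-c_j/\eps=Z$. Integrating $(\log x_\eps)'=2\eta$, $V=x_\eps'+Z'$ and $-Z=V'+\delta V-\eta V$ over $K_j$, we obtain in turn
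\begin{align*}
\int_{K_j}2\eta\,d\tau\sim\frac{h_j}3,\qquad \int_{K_j}V\,d\tau\sim\frac{h_j}3,\qquad -\int_{K_j}Z\,d\tau\sim\frac{\delta h_j}3 .
\end{align*}
Thus $\limsup|V|/(2\eta)\ge1$ and $\limsup|Z|/(2\eta)\ge\delta$. Since $2\eta=rt^{\frac r2-1}$ and $V=t^{\frac r2}Y$, these are the first two claims.

For large $j$, the point $X$ stays at distance at least $h_j/4$ from the right endpoint of $I_j$ during $K_j$. Hence $f(X)-\inf_\cH f\ge c_jh_j/4\ge t^{-r}h_j/8$ there. As $t^\alpha h_j\to+\infty$ on $K_j$, the last claim follows.
\end{proof}

\begin{rmk}
Theorem~\ref{thm:main} also locates the threshold on the logarithmic scale. If
\begin{align*}
\|\sigma(t)\|_{HS}^2=o\Big(\frac{1}{t^{3r/2}\log\tau(t)}\Big),
\end{align*}
then $s_n=o(1/\log n)$, and \eqref{eq:main-convergence} holds a.s. For $r=2$ and $\delta>3$, this means that $\|\sigma(t)\|_{HS}^2=o(1/(t^3\log\log t))$ gives both $X(t)\to x^*$ and $f(X(t))-\inf_\cH f=o(t^{-2})$ a.s.

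Here $o$ cannot be replaced by $\cO$. Indeed, let $\sigma(t)=t^{-3r/4}(\log\tau(t))^{-1/2}\Gamma$ for large $t$, where $\Gamma$ is Hilbert--Schmidt with $\|\Gamma\|=1$. Then $s_n\to0$ and $\Lambda(1)=1$. So $X(t)\to x^*$ in mean square for every $f$, while for $f=0$ almost no path converges to $x^*$.

We do not claim that the series conditions are necessary for infinite-dimensional diffusions that violate \eqref{eq:N}.
\end{rmk}

\appendix
\section{Appendix}

We collect the auxiliary results used above. Part (i) of the first lemma is classical (see, e.g., \cite{abcr1}), and part (ii) is \cite[Lemma 2]{abcr2}.

\begin{lem}\label{lem:curve}
Assume \eqref{eq:A}.
\begin{enumerate}[(i)]
\item The norm $\|x_\eps\|$ is a nonincreasing function of $\eps>0$, it is at most $\|x^*\|$, and $x_\eps\to x^*$ strongly as $\eps\to0$.
\item The map $t\mapsto x_{\eps(t)}$ is locally Lipschitz, $\frac d{dt}\varphi_t(x_{\eps(t)})=\frac12\dot\eps(t)\|x_{\eps(t)}\|^2$, and for almost every $t$,
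\begin{align*}
\Big\|\frac d{dt}x_{\eps(t)}\Big\|^2\le-\frac{\dot\eps(t)}{\eps(t)}\Big\langle\frac d{dt}x_{\eps(t)},x_{\eps(t)}\Big\rangle .
\end{align*}
\end{enumerate}
\end{lem}

The next lemma is a discrete Gronwall inequality relative to a gauge.

\begin{lem}\label{lem:recursion}
Let $g$ be a gauge and $0<\rho<1$. If nonnegative sequences satisfy $u_{n+1}\le\rho u_n+v_n$ for all large $n$, then $[u_n]_g\le[v_n]_g/(1-\rho)$.
\end{lem}
\begin{proof}
We may assume $[v_n]_g<+\infty$. Take $\tilde\rho\in(\rho,1)$ and $y>[v_n]_g$. Since $g(n+1)/g(n)\to1$, we have $\frac{u_{n+1}}{g(n+1)}\le\tilde\rho\frac{u_n}{g(n)}+y$ for large $n$. Iterating gives $[u_n]_g\le y/(1-\tilde\rho)$. Now let $\tilde\rho\downarrow\rho$ and $y\downarrow[v_n]_g$.
\end{proof}

Finally, we state three standard facts from martingale theory.

\begin{thm}\label{thm:tools}
Let $M$ be a real continuous local martingale starting at $0$.
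\begin{enumerate}[(i)]
\item (Exponential martingale inequality; see \cite[Section 1.7]{mao}.) For $\alpha,y>0$,
\begin{align*}
\Prob\Big(\sup_t\Big(M(t)-\frac\alpha2\langle M\rangle(t)\Big)>y\Big)\le e^{-\alpha y}.
\end{align*}
\item (L\'evy's conditional Borel--Cantelli lemma; see \cite[Section 12.15]{williams}.) Let $(\mathcal G_j)$ be a filtration and $A_j\in\mathcal G_{j+1}$. If $\sum_j\Prob(A_j\mid\mathcal G_j)=+\infty$ a.s., then a.s.\ infinitely many $A_j$ occur.
\item (\cite[Chapter 1, Theorem 3.9]{mao}.) Let $\xi\ge0$ be measurable at the initial time, and let $A^+,A^-$ be continuous adapted nondecreasing processes starting at $0$. If $A^+$ is a.s.\ bounded and the process $\xi+A^+-A^-+M$ is nonnegative, then this process has a finite limit a.s.
\end{enumerate}
\end{thm}

\end{document}
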